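\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\def\RR{\mathbb R}
\def\FF{\mathbb F}
\def\Ex{\mathbb E}
\def\P{\mathcal P}
\def\K{\mathcal K}
\def\Ep{\varepsilon}
\def\DD{\Delta}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Enc}{Enc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\bf \Large No Efficient Algorithm Matches Hedge on All Polytopes\\ if One-Way Functions Exist
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
\noindent On a $d$-dimensional polytope with $V$ vertices, Hedge has regret $O(\sqrt{N\log V})$ after $N$ turns but takes time proportional to $V$. We prove that fast offline optimisation is not enough to get this regret quickly. Assuming only that one-way functions exist, we construct $0/1$ polytopes with at most $\exp(d^\beta)$ vertices, over which every linear function can be minimised exactly in polynomial time, and on which every polynomial-time online algorithm has regret at least $d^{(1+\beta)/4-\Ep}\sqrt N$. Here $\beta\in(0,1)$ and $\Ep>0$ are arbitrary. No oracle is involved: the algorithm receives a complete description of the polytope and the code of the optimiser. The assumption is necessary for hardness against an efficiently samplable opponent. The exponent is sharp, and is attained by an efficient algorithm that also has Hedge's $O(\log(V)/\DD)$ pseudo-regret against i.i.d opponents with any number of optimal vertices.
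\end{abstract}

\section{Introduction}

An online algorithm is \emph{universal} if it has $O(\sqrt N)$ regret against antagonistic cost vectors and bounded pseudo-regret against i.i.d ones. Two familiar algorithms are universal on polytopes. Suppose each cost varies by at most $1$ over the polytope. Hedge, run on the $V$ vertices, has the bounds $O(\sqrt{N\log V})$ and $O(\log(V)/\DD)$, where $\DD$ is the suboptimality gap \cite{MG}. It is too slow to run when $V$ is large. Anderson and Leith \cite{AL} prove that Lazy Online Gradient Descent, which needs only projections, is also universal. However their bounds replace $\log V$ by the squared ratio of diameter to width. This is larger by nearly a power of the dimension on the simplex and the Birkhoff polytope. They close by asking how a third candidate, based on barrier functions, compares with the two.

The underlying question is whether Hedge's bounds can be had at the computational cost of Gradient Descent. One must assume the offline problem is tractable, meaning linear functions can be minimised over the polytope in polynomial time. Kalai and Vempala \cite{KV} show this is enough for regret $\mathrm{poly}(d)\sqrt N$. Is it enough for the regret of Hedge?

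We answer the question in both settings. Against i.i.d opponents nothing need be lost. Against antagonistic opponents, if one-way functions exist, the best general guarantee in polynomial time is
\[
(d\log V)^{1/4}\sqrt N\qquad\text{for }\log V\le d,
\]
up to arbitrarily small powers of $d$. The main work is the lower bound. We must build a polytope that is hard to learn online, although it holds no secrets and every offline instance is easy.

\subsection{Related Work}

Hedge is the right benchmark on combinatorial domains. Fan et al.\ \cite{Fan} show it is within a factor $\sqrt{\log d}$ of optimal on every $0/1$ polytope. It can be implemented quickly on domains with special structure \cite{TW,FLLK}. Hardness of counting can rule out such an implementation, but does not rule out a different algorithm with the same regret. Gatmiry, Schneider and Jegelka \cite{GSJ} compute near-optimal regularisers for general symmetric domains, in time exponential in the dimension.

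Perturbed-leader algorithms need only an offline optimiser. Bounds with a factor $d^{1/4}$ are known for costs supported on one coordinate \cite{SKS,HHSY}. In particular Haghtalab et al.\ \cite{HHSY} get $O((d\cdot\mathrm{VC})^{1/4}\sqrt N)$ for classification on a domain of $d$ points.

The lower bounds we know of in the presence of such an optimiser treat it as a black box. Hazan and Koren \cite{HK} show that about $\sqrt V$ steps are needed with $V$ experts, where the dimension is itself $V$. Haghtalab et al.\ match their upper bound for algorithms with running time $o(\sqrt{d\cdot\mathrm{VC}})$. Attias, Hanneke and Ramaswami \cite{AHR} study tradeoffs between mistakes and oracle calls. Most recently Wu \cite{Wu} shows that polynomially many calls to a weighted optimisation oracle cannot recover the mistake bound of halving in transductive learning. Query bounds of this kind rely on the learner not knowing the class. They do not constrain an algorithm that can read a polynomial-time program for the oracle.

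The closest cryptographic result is due to Blum \cite{Blum}. He uses one-way functions to give a class that is efficiently PAC-learnable but not efficiently learnable online. His domain is exponentially large, and the easy offline problem is realisable learning. We need a domain of polynomial size and exact optimisation for arbitrary signed weights.

We borrow Blum's idea of releasing keys of a Goldreich--Goldwasser--Micali tree \cite{GGM} that explain the past without predicting the future. The idea of shielding good actions by decoys is from \cite{HK}. Our decoys use the fact that random sign vectors have a large convex hull \cite{DFM}. To our knowledge the new step is to combine these with list-recoverable codes \cite{PV,GUV}, so that every objective is either optimised by a decoy or reveals the key of its optimiser.

\subsection{Summary and Contribution}

Section 2 proves our main result, Theorem \ref{main}, which is the lower bound. Corollary \ref{mistakes} is the analogue for mistake bounds. Section 3 shows the cryptographic assumption is necessary. Section 4 gives an efficient universal algorithm with the matching exponent. It is assembled from standard ingredients and shows that Theorem \ref{main} is sharp. Section 5 compares the bounds on familiar polytopes and lists what remains open.

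\section*{Terminology and Problem Setup}

The domain $\P\subset\RR^d$ is a polytope with $V\ge2$ vertices. On turn $n$ the algorithm selects $x_n\in\P$, then sees the cost vector $b_n$ and pays $b_n\cdot x_n$. We use the intrinsic bound of \cite{AL}, normalised as
\[
\|b_n\|_\P\le1\qquad\text{where}\qquad \|b\|_\P=\max\{b\cdot(x-y):x,y\in\P\}.
\]
The \emph{regret} is $\sum_{n\le N}b_n\cdot x_n-\min_{x\in\P}\sum_{n\le N}b_n\cdot x$. Suppose the costs are i.i.d with mean $a$ and the vertex $v^*$ minimises $a\cdot x$. Then the \emph{pseudo-regret} is $\Ex\sum_n a\cdot(x_n-v^*)$, and $\DD$ is the least positive value of $a\cdot(v-v^*)$ over the vertices.

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. For a finite set $X$ write $\val_w(X)=\max_{z\in X}w\cdot z$. Online algorithms may be randomised. An opponent is \emph{oblivious} if it ignores the actions.

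A \emph{one-way function} is computable in polynomial time, and no randomised polynomial-time algorithm inverts it on a random input with non-negligible probability. By \cite{HILL} any such function yields a \emph{pseudorandom generator}. This is a polynomial-time map from $k$ bits to $2k$ bits, whose output on a uniform input no polynomial-time test can tell from uniform with non-negligible advantage.

\section{Polytopes that are Easy Offline and Hard Online}

\begin{theorem}\label{main}
Suppose one-way functions exist. Fix $\beta\in(0,1)$ and $\Ep>0$. For each large $k$ there is a dimension $d=k^{\Theta(1)}$ and a family of polytopes $\P_\pi$ with vertices in $\{0,1\}^d$, indexed by the bit strings $\pi$ of some length polynomial in $k$, such that the following hold for uniformly random $\pi$.
\begin{enumerate}
\item[(a)] Every $\P_\pi$ has at most $\exp(d^\beta)$ vertices. Hence Hedge has regret $O(d^{\beta/2}\sqrt N)$.
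\item[(b)] A deterministic polynomial-time algorithm maps $\pi$ and $w\in\mathbb Q^d$ to a vertex of $\P_\pi$. With probability at least $1-2^{-k}$ over $\pi$, this vertex minimises $w\cdot x$ over $\P_\pi$ for every $w$.
\item[(c)] For each polynomial $N=N(d)\ge d$ there is an oblivious polynomial-time opponent with cost vectors in $\{0,\pm e_1,\dots,\pm e_d\}$, against which every polynomial-time algorithm that is given $k$ and $\pi$ has expected regret at least
\[
d^{(1+\beta)/4-\Ep}\sqrt N
\]
for all large $k$. This holds even if the algorithm may play any point of $[0,1]^d$.
\end{enumerate}
\end{theorem}

Until the end of the proof we use the cube $\{\pm1\}^d$, and we maximise linear functions. Fix an integer $J>\max\{2/\beta,1/\Ep\}$. In this section constants and degrees of polynomials may depend on $J$, and $k$ is large in terms of $J$. Let $h$ be the power of two in $[k,2k)$ and set
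\begin{gather*}
r=h^{3J^2},\qquad A=rh^{3J},\qquad M=r^J,\qquad d_j=(rA)^j,\\
s=24J^3,\qquad \kappa=Jk,\qquad K=hs\kappa,\qquad \ell=2(d_J+1)^2.
\end{gather*}
For $j\le J$ these are all polynomial in $k$. They satisfy
\begin{equation}\label{params}
d_J=r^{2J+1}=rM^2,\qquad K=O(h^2),\qquad r\ell<r^{4J+4}\le h^s.
\end{equation}

We need four preliminary lemmas. The first two are proved in Appendix A.

\begin{lemma}\label{halfspace}
Let $x\in[-1,1]^m$ and $w\in\RR^m$. The fraction of $z\in\{\pm1\}^m$ with $w\cdot z\ge w\cdot x$ is at least $e^{-\|x\|^2-2}/(4m^4)$.
\end{lemma}

A \emph{mask} is an embedding $\phi:\{\pm1\}^m\to\{\pm1\}^{m\times A}$ of a small cube as a face of a larger one. It is specified by positions $\tau\in\{1,\dots,A\}^m$ and signs $\xi\in\{\pm1\}^{m\times A}$ through
\[
\phi(z)(i,a)=\begin{cases}\xi(i,a)z(i)&\text{if }a=\tau(i),\\ \xi(i,a)&\text{otherwise.}\end{cases}
\]
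A \emph{random mask} has $\tau$ and $\xi$ uniform and independent. Masks are affine. So $w\cdot\phi(z)$ equals $w'\cdot z$ plus a constant, where $w'(i)=\xi(i,\tau(i))w(i,\tau(i))$. We call $w'$ the \emph{pullback} of $w$.

\begin{lemma}\label{mask}
Let $H\subset\{\pm1\}^m$ have $\log|H|\le A$. Let $\phi$ be a random mask and let $z_\phi\in H$ depend arbitrarily on $\phi$. If the event $E$ has probability at least $e^{-q}$ then $x=\Ex[\phi(z_\phi)\mid E]$ satisfies $\|x\|^2\le4q+16$.
\end{lemma}

The other two lemmas are known. We include proofs in Appendix B. Let $\FF$ be the field with $r$ elements. Elements of $\Sigma=\FF^s$ are called \emph{symbols} and elements of $\FF^\kappa$ are called \emph{messages}.

\begin{lemma}[\cite{PV,GUV}]\label{code}
There is a polynomial-time map $\Enc:\FF^\kappa\to\Sigma^r$ with the following property. Given $S\subset\Sigma$ with $|S|<h^s$, one can list in deterministic polynomial time all messages $\sigma$ such that more than $K$ entries of $\Enc(\sigma)$ lie in $S$.
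\end{lemma}

Assign $k$-bit \emph{keys} to the dyadic subintervals of $\{0,\dots,M-1\}$ as in \cite{GGM}. The whole interval has the \emph{root key}. The pseudorandom generator maps the key of an interval to the keys of its two halves. The \emph{label} $y_t\in\{\pm1\}$ is the first bit of the key of $\{t\}$.

For $0\le t<M$, a \emph{state at time $t$} is an arbitrary assignment of keys to the maximal dyadic subintervals of $\{0,\dots,t-1\}$. There are at most $\log_2M$ of these. We pad with zeros to $k\log_2M=\kappa\log_2r$ bits and regard states as messages. Let $\sigma$ be a state at time $t$. By applying the generator we can compute labels $y_{t'}(\sigma)$ for $t'<t$, and states $\sigma|_{t'}$ at times $t'\le t$. These are consistent, in that $\sigma|_{t'}$ and $\sigma$ give the same labels before time $t'$ and the same states up to time $t'$.

\begin{lemma}[\cite{GGM,Blum}]\label{keys}
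Draw the root key and $t\in\{0,\dots,M-1\}$ uniformly and let $\sigma_t$ be the resulting state at time $t$. No polynomial-time test has non-negligible advantage in telling $(t,\sigma_t,y_t)$ from $(t,\sigma_t,y)$, where $y$ is an independent uniform sign.
\end{lemma}

\subsection*{Proof Outline}

The opponent asks the algorithm to predict $y_0,\dots,y_{M-1}$ in order. There are about $\sqrt{d_J}$ labels. A short key determines them all, so Hedge soon learns them. By Lemma \ref{keys} an efficient algorithm never does.

We cannot take the label sequences themselves as vertices, since then linear optimisation would break the generator. Instead we place the labels at the leaves of an $r$-ary tree of height $J$. Each internal node embeds its children using $r$ masks. The masks are selected by the codeword of the state at the time the node is reached. Thus the coordinates where the next labels sit spell out the keys of the past.

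For each node and state we include vertices that have the correct labels in the past and \emph{decoys} in the future. The decoys are built so that, for any objective $w$, replacing a decoy by the true structure of a node helps only if $w$ is unusually aligned with more than $K$ of its masks. In that case Lemma \ref{code} recovers the state from $w$. So only polynomially many states need to be tried.

\subsection{The Decoys}

For each $j=0,\dots,J-1$ the string $\pi$ lists
\begin{itemize}
\item a set $G_j\subset\{\pm1\}^{d_j\times A}$, given by $|\Sigma|^5$ independent uniform points;
\item an independent random mask $\phi_{j,\alpha}:\{\pm1\}^{d_j}\to\{\pm1\}^{d_j\times A}$ for each symbol $\alpha\in\Sigma$.
\end{itemize}
Since $A$ is a power of two, $\pi$ is a uniform bit string of polynomial length. We view $\RR^{d_{j+1}}$ as $r$ blocks, each a copy of $\RR^{d_j\times A}$. Define the decoy sets $H_j\subset\{\pm1\}^{d_j}$ by $H_0=\{\pm1\}$ and
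\[
H_{j+1}=\Big\{(z_1,\dots,z_r):\text{ each }z_i\in G_j,\text{ except for at most $K$ blocks which lie in }\textstyle\bigcup_\alpha\phi_{j,\alpha}(H_j)\Big\}.
\]

\begin{lemma}\label{decoys}
For every $\pi$ and $j\le J$ we have $\log|H_j|\le A$, and linear functions can be maximised over $H_j$ in polynomial time.
\end{lemma}

\begin{proof}
We have $|H_{j+1}|\le2^r|\Sigma|^{5r}(|\Sigma||H_j|)^K$ and so $\log|H_{j+1}|\le K\log|H_j|+O(r\log h)$. Since $K=O(h^2)$, induction gives $\log|H_j|\le rh^{3j}\le A$.

To maximise $w=(w_1,\dots,w_r)$ over $H_{j+1}$, compute $\val_{w_i}(G_j)$ and $\max_\alpha\val_{w_i}(\phi_{j,\alpha}(H_j))$ for each block. Use the second option in the at most $K$ blocks where its advantage is positive and largest. This takes $r|\Sigma|$ maximisations over $H_j$, and the recursion has constant depth.
\end{proof}

At level $j$, say the symbol $\alpha$ is \emph{aligned} with $w\in\RR^{d_j\times A}$ if $\val_w(\phi_{j,\alpha}(H_j))>\val_w(G_j)$. Call $\pi$ \emph{good} if at each level every $w$ has fewer than $\ell$ aligned symbols.

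\begin{lemma}\label{good}
The string $\pi$ is good with probability at least $1-2^{-k}$.
\end{lemma}

\begin{proof}
Fix $j$ and the lower levels of $\pi$. These determine $H_j$. Write $m=d_jA\le d_J$ and $q=\log|\Sigma|$. Halfspaces of $\RR^m$ have VC dimension $m+1$. So by the Sauer--Shelah lemma they cut out at most $(2^m+1)^{m+1}\le2^{\ell/2}$ different subsets of $\{\pm1\}^m$.

Let $Z=\{x\in[-1,1]^m:\|x\|^2\le4q+16\}$. By Lemma \ref{halfspace}, a closed halfspace that meets $Z$ contains at least a fraction $e^{-18}|\Sigma|^{-4}/(4d_J^4)$ of $\{\pm1\}^m$. This fraction is at least $\ell/|\Sigma|^5$, since $|\Sigma|=r^s\ge rd_J^6$. Hence $G_j$ meets every such halfspace, except with probability at most $2^{\ell/2}e^{-\ell}\le2^{-\ell/2}$. In that case $Z\subset\conv G_j$ by the separation theorem. Fix such a $G_j$.

For fixed $w$ and a random mask $\phi$, let $E_w$ be the event that $\phi(H_j)$ meets the set
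\[
U_w=\{z\in\{\pm1\}^m:w\cdot z>\val_w(G_j)\}.
\]
We claim $P(E_w)<1/|\Sigma|$. Suppose not. On $E_w$ choose $z_\phi\in H_j$ with $\phi(z_\phi)\in U_w$. Then $x=\Ex[\phi(z_\phi)\mid E_w]$ has $w\cdot x>\val_w(G_j)$. But Lemmas \ref{mask} and \ref{decoys} give $x\in Z\subset\conv G_j$, which is a contradiction.

So the probability that at least $\ell$ symbols are aligned with $w$ is at most $\binom{|\Sigma|}{\ell}|\Sigma|^{-\ell}\le1/\ell!\le2^{-\ell}$. Alignment depends on $w$ only through $U_w$, which takes at most $2^{\ell/2}$ values. A union bound over these and over the levels gives failure probability at most $2J\,2^{-\ell/2}\le2^{-k}$.
\end{proof}

For a message $\sigma$ with $\Enc(\sigma)=(\alpha_1,\dots,\alpha_r)$ write
\[
O_{j+1}(\sigma)=\phi_{j,\alpha_1}(H_j)\times\dots\times\phi_{j,\alpha_r}(H_j).
\]

\begin{lemma}\label{list}
Suppose $\pi$ is good. Given $w\in\mathbb Q^{d_{j+1}}$, one can compute in polynomial time a list that contains every message $\sigma$ with $\val_w(O_{j+1}(\sigma))>\val_w(H_{j+1})$.
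\end{lemma}

\begin{proof}
Use Lemma \ref{decoys} to compute the set $S$ of symbols aligned with at least one block of $w$. By \eqref{params} we have $|S|<r\ell<h^s$. Output the list from Lemma \ref{code}. If $\sigma$ is not listed then $\alpha_i\in S$ for at most $K$ values of $i$. Take a maximiser over $O_{j+1}(\sigma)$, and replace each block that has $\alpha_i\notin S$ by the best element of $G_j$. This does not lower the value, and the result lies in $H_{j+1}$.
\end{proof}

\subsection{The Polytope}

Consider the complete $r$-ary tree of height $J$, with leaves $0,\dots,M-1$ from left to right. Let $t(v)$ be the first leaf below the node $v$. Order the internal nodes by increasing $t(v)$, breaking ties by decreasing height. This is the depth-first order.

Let $u$ be an internal node and $\sigma$ a state at time $t(u)$. Call an internal node \emph{open} if it equals or precedes $u$. Working up from the leaves, give each node $v$ a set $X_v$ as follows.
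\begin{enumerate}
\item[(i)] If $v$ is a leaf $t<t(u)$ then $X_v=\{y_t(\sigma)\}$.
\item[(ii)] If $v$ is open, with height $j+1$ and children $v_1,\dots,v_r$, then
\[
X_v=\phi_{j,\alpha_1}(X_{v_1})\times\dots\times\phi_{j,\alpha_r}(X_{v_r})\qquad\text{where}\qquad(\alpha_1,\dots,\alpha_r)=\Enc(\sigma|_{t(v)}).
\]
\item[(iii)] Otherwise $X_v=H_j$, where $j$ is the height of $v$.
\end{enumerate}
Let $T(u,\sigma)\subset\{\pm1\}^{d_J}$ be the set at the root. Define
\[
\mathcal Q_\pi=\conv\Big(H_J\cup\bigcup_{u,\sigma}T(u,\sigma)\Big).
\]
The union runs over all nodes and all states, so $\mathcal Q_\pi$ does not depend on the opponent's root key.

\begin{lemma}\label{count}
The polytope $\mathcal Q_\pi$ has at most $\exp(d_J^{2/J})$ vertices.
\end{lemma}

\begin{proof}
A point of $T(u,\sigma)$ is determined by a choice from $X_v$ at each node $v$ of type (iii) whose parent is open. That parent must be $u$ or an ancestor of $u$, since the subtree of any other open node has only nodes of types (i) and (ii). So there are at most $Jr$ such nodes, and Lemma \ref{decoys} gives $\log|T(u,\sigma)|\le JrA$. There are fewer than $M$ internal nodes and at most $M^k$ states for each. Hence the logarithm of the number of vertices is at most $(k+1)\log M+JrA\le(rA)^2=d_J^{2/J}$.
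\end{proof}

\begin{lemma}\label{optimise}
There is a deterministic polynomial-time algorithm that always returns a vertex of $\mathcal Q_\pi$, and for good $\pi$ maximises any given rational $w$.
\end{lemma}

\begin{proof}
Each $T(u,\sigma)$ is built from points and decoy sets by products and masks. So given $u$ and $\sigma$ we can maximise over it in polynomial time, by Lemma \ref{decoys}. It remains to find the right pair.

Let $u$ have height $j+1$. Its children have type (iii), so $X_u=O_{j+1}(\sigma)$. Let $T^-(u,\sigma)$ be the set obtained at the root if we instead put $X_u=H_{j+1}$. Since $\val$ is additive over products,
\begin{equation}\label{difference}
\val_w(T(u,\sigma))-\val_w(T^-(u,\sigma))=\val_{w_u}(O_{j+1}(\sigma))-\val_{w_u}(H_{j+1}).
\end{equation}
Here $w_u$ is obtained by following the path from the root to $u$, at each step restricting to a block and pulling back through its mask. The vector $w_u$ depends on $\sigma$ only through the fewer than $J$ symbols on this path.

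If $u$ is the root then $T^-(u,\sigma)=H_J$. Otherwise let $u'$ be the internal node just before $u$. Then
\begin{equation}\label{nested}
T^-(u,\sigma)\subset T(u',\sigma|_{t(u')}).
\end{equation}
Indeed both sets use rule (ii) at exactly the nodes up to $u'$. By consistency of the states they use the same masks there, and the same labels at leaves before $t(u')$. The only difference is that the leaves $t(u')\le t<t(u)$ are fixed on the left and free on the right.

The algorithm is as follows. For every $u$ and every sequence of symbols on the path to $u$, compute the corresponding $w_u$ and apply Lemma \ref{list}. Skip this step if it finds $|S|\ge h^s$, which cannot happen for good $\pi$. For every listed message $\sigma$ that is a state at time $t(u)$, maximise $w$ over $T(u,\sigma)$. Also maximise over $H_J$, and return the best point found. There are at most $M|\Sigma|^J$ lists, so the running time is polynomial. The output is a vertex of the cube and hence of $\mathcal Q_\pi$.

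Suppose $\pi$ is good and $H_J$ contains no maximiser. Among the sets $T(u,\sigma)$ that contain one, take one with $u$ earliest. By \eqref{nested} the set $T^-(u,\sigma)$ contains no maximiser. So \eqref{difference} is positive. Therefore $\sigma$ is listed when the algorithm tries $u$ with the symbols determined by $\sigma$.
\end{proof}

Next we locate the labels inside the polytope.

\begin{lemma}\label{target}\normalfont
From $\pi$, $t$ and the state $\sigma_t$ one can compute in polynomial time a coordinate $i_t$ and a sign $\chi_t$ such that the following holds. For every root key there is a vertex $c$ of $\mathcal Q_\pi$ with $\chi_tc(i_t)=y_t$ for all $t<M$.
\end{lemma}

\begin{proof}
Let $u$ be the last internal node. In $T(u,\sigma_{t(u)})$ every internal node $v$ is open and uses the codeword of $\sigma_{t(v)}$. The last $r$ leaves are free and the others carry their labels. Give the last $r$ leaves their labels too, and let $c$ be the resulting point. The masks on the path from leaf $t$ to the root move $y_t$ to a coordinate $i_t$ and multiply it by a sign $\chi_t$. Each ancestor $v$ of the leaf has $t(v)\le t$, so these masks can be computed from $\sigma_t$.
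\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We take a product of $p$ copies of $\mathcal Q_\pi$, with dimension $d=pd_J$. Choose $p$ to be a fixed nonnegative integer power of $h$ such that
\[
d^{\beta-3/J}\le p\le d^{\beta-2/J}.
\]
This is possible because, as the exponent increases, $\log p/\log d$ rises from $0$ towards $1$ in steps smaller than $1/J$. Let $\P_\pi$ be the image of the product under the coordinatewise map $x\mapsto(1+x)/2$. Lemma \ref{count} gives $\log V\le pd_J^{2/J}\le d^\beta$, which is (a). Part (b) follows from Lemmas \ref{good} and \ref{optimise}, applied to each factor.

For (c) we stay in $\pm1$ coordinates, which doubles the regret. The opponent draws an independent root key for each copy. It has one \emph{stage} for each leaf of each copy, and goes through the copies in order and the leaves from left to right. By \eqref{params} and $r\le d^{1/J}$, the number of stages satisfies
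\begin{equation}\label{stages}
d\ge pM=\sqrt{pd/r}\ge d^{(1+\beta)/2-2/J}.
\end{equation}
Let $L$ be the largest power of $4$ with $pML\le N$, and put $\gamma=1/(4\sqrt L)$. Each stage lasts $L$ turns, and any turns left at the end have cost zero. In the stage for leaf $t$ the cost vector is $-\zeta_n\chi_te_{i_t}$, in the coordinates of the current copy. Here $\zeta_n$ is a fresh random sign with mean $\gamma y_t$.

Compare with the vertex given by Lemma \ref{target} in each copy. The expected regret on turn $n$ is
\begin{equation}\label{perturn}
\Ex\big[\zeta_n(y_t-\chi_tx_n(i_t))\big]=\gamma\big(1-\Ex[y_t\chi_tx_n(i_t)]\big).
\end{equation}
Let $C$ be the average of $\Ex[y_t\chi_tx_n(i_t)]$ over the $pML$ turns. We claim $C\le1/2$ for large $k$.

Consider the following test on an input $(t,\sigma_t,y)$. Draw $\pi$, a uniform copy, and a uniform turn $n$ of the stage for leaf $t$ in that copy. Draw root keys for the earlier copies. Simulate the algorithm until it selects $x_n$, using $\sigma_t$ to compute the earlier stages of the current copy, and using $y$ as the current label. Accept with probability $(1+y\chi_tx_n(i_t))/2$. The test runs in polynomial time. If $y=y_t$ it accepts with probability $(1+C)/2$.

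Now let $y$ be an independent uniform sign. Condition on everything except $y$ and the signs $\zeta$ of the current stage. Then $\chi_tx_n(i_t)\in[-1,1]$ is a function of fewer than $L$ independent signs of mean $\gamma y$. So its correlation with $y$ is at most the total variation distance between their laws for $y=1$ and $y=-1$. Each law has relative entropy at most $L\gamma^2$ from uniform. Pinsker's inequality bounds the distance by $2\sqrt{L\gamma^2/2}=\sqrt2/4$. Lemma \ref{keys} therefore gives $C\le\sqrt2/4+o(1)$, which proves the claim.

Sum \eqref{perturn} over the turns and halve to return to $0/1$ coordinates. Using $L>N/(4pM)$ and \eqref{stages}, the expected regret is at least
\[
\frac{pML\gamma}{4}=\frac{pM\sqrt L}{16}\ge\frac{\sqrt{pMN}}{32}\ge\frac{d^{(1+\beta)/4-1/J}\sqrt N}{32}.
\]
Since $1/J<\Ep$ this proves (c).
\end{proof}

The proof of (c) does not use the distribution of $\pi$. If the one-way function is secure against polynomial-size circuits we can fix one good $\pi$ for each $k$ and build it into the test. This gives a single sequence of polytopes, with exact polynomial-size optimisers, that is hard for all polynomial-size online algorithms.

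We can also read the vertices as a class of Boolean functions on a domain of $d$ points. Then part (b) is weighted empirical risk minimisation, and the halving algorithm makes $O(d^\beta)$ mistakes on any realisable sequence.

\begin{corollary}\label{mistakes}
If one-way functions exist then this class has an efficiently samplable realisable sequence on which every polynomial-time learner makes at least $d^{(1+\beta)/2-2\Ep}$ mistakes in expectation, for all large $k$.
\end{corollary}

\begin{proof}
In each stage present the point $i_t$ once, with label $\chi_ty_t$. The sequence is realisable by Lemma \ref{target}. In the test above an independent sign $y$ now has zero correlation with the prediction. So the learner errs in a fraction $1/2-o(1)$ of the stages. Apply \eqref{stages}.
\end{proof}

\section{One-Way Functions are Necessary}

Theorem \ref{main} gives a polynomial-time sampler of hard instances. Any such sampler implies one-way functions exist.

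\begin{theorem}\label{converse}
Suppose one-way functions do not exist. Consider a sampler that, in time polynomial in $k$, outputs a description $\pi$ of a polytope with at most $V=V(k)$ vertices, together with $N=N(k)$ cost vectors that obey the intrinsic bound. Suppose the polytopes have an optimiser as in Theorem \ref{main}(b). Then some polynomial-time algorithm has expected regret at most $\sqrt{N\log(V)/2}+1$ for infinitely many $k$.
\end{theorem}

\begin{proof}
Let $v^*$ be the output of the optimiser on $b_1+\dots+b_N$. Consider first the ideal algorithm that draws $x_n$ from the law of $v^*$ given $\pi,b_1,\dots,b_{n-1}$. We follow Russo and Van Roy \cite{RVR}. Condition on this history and write $c(v)=b_n\cdot v-\min_{x\in\P}b_n\cdot x\in[0,1]$. By the Pinsker and Jensen inequalities
\[
\Ex[b_n\cdot(x_n-v^*)]=\sum_vP(v^*=v)\big(\Ex[c(v)]-\Ex[c(v)\mid v^*=v]\big)\le\sqrt{I_n/2},
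\]
where $I_n$ is the mutual information between $v^*$ and $b_n$ given the history. The chain rule gives $\sum_n\Ex I_n\le\log V$. So the expected regret against $v^*$ is at most $\sqrt{N\log(V)/2}$.

Impagliazzo and Luby \cite{IL} prove that without one-way functions every polynomial-time map $f$ can be inverted in distribution. That is, for every polynomial $Q$ there is a randomised polynomial-time $\mathcal I$ such that, for uniform input $R$ and infinitely many $k$, the pairs $(R,f(R))$ and $(\mathcal I(f(R)),f(R))$ are within total variation $1/Q(k)$. Apply this with $Q\ge2N$ to the map that sends the sampler's coins and a uniform $n\le N$ to $(n,\pi,b_1,\dots,b_{n-1})$.

On turn $n$ use $\mathcal I$ to resample the coins, and play the output of the optimiser on the sum of the resampled costs. The expected total cost is within $N/Q\le1/2$ of that of the ideal algorithm. Failures of the optimiser add at most $N2^{-k}\le1/2$ to the regret.
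\end{proof}

\section{A Universal Algorithm with the Optimal Exponent}

In this section $x(B)$ is a vertex that minimises $B\cdot x$, as returned by an offline optimiser. We restrict to the affine hull and so assume $\P$ has interior. Arithmetic operations and Gaussian samples have unit cost. Write
\[
\lambda=\min\{d,\log V\},\qquad B_n=b_1+\dots+b_n,\qquad m(B)=\min_{x\in\P}B\cdot x,\qquad \K=\P-\P.
\]
The letter $C$ now denotes absolute constants.

\begin{theorem}\label{upper}
Algorithm 1 uses $\mathrm{poly}(d)\log(2/\delta)$ operations and optimiser calls for preprocessing, and at most two calls per turn. It does not need to know $V$, $N$ or $\DD$. With probability at least $1-\delta$ over the preprocessing, its expected regret against every opponent is at most $C(d\lambda)^{1/4}\sqrt N$ for all $N$, and its pseudo-regret against every i.i.d opponent is at most $C\lambda/\DD$.
\end{theorem}

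The algorithm is a Gaussian version of Follow-the-Perturbed-Leader \cite{KV,DLN}. In the spirit of \cite{FlipFlop}, it perturbs only when Follow-the-Leader is doing badly. The shape of the noise is found by a rounding procedure like that of \cite{Kh}.

\begin{algorithm}[h]
\caption{Leader with Occasional Perturbation}
\DontPrintSemicolon
compute $\Gamma$ and $\omega$ by Lemma \ref{round}, and set $\rho_0=0$\;
\For{$n=1,2,\dots$}{
let $\nu$ be the largest power of two with $\nu\le n$, and draw $g_n\sim\mathcal N(0,\Gamma^{-1})$\;
\lIf{$\rho_{n-1}\le\sqrt{\omega\nu}$}{select $x_n=x(B_{n-1})$}
\lElse{select $x_n=x\big(B_{n-1}+\sqrt{\nu/\omega}\,g_n\big)$}
receive $b_n$ and set $\rho_n=\sum_{i\le n}b_i\cdot x(B_{i-1})-m(B_n)$\;
}
\end{algorithm}

\begin{lemma}\label{round}
With $\mathrm{poly}(d)\log(2/\delta)$ operations and calls one can find a positive definite $\Gamma$ and $\omega>0$ such that $b^T\Gamma b\le\|b\|_\P^2$ for all $b$, and with probability at least $1-\delta$,
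\[
\omega\le20\sqrt{d\lambda}\qquad\text{and}\qquad\big(\Ex\|g\|_\P^4\big)^{1/4}\le C\omega\quad\text{for }g\sim\mathcal N(0,\Gamma^{-1}).
\]
\end{lemma}

\begin{proof}
By \cite{AK}, $O(d^2\log d)$ calls find a basis $u_1,\dots,u_d\in\K$ in which $\K\subset[-2,2]^d$. Start with $\Gamma=\frac1d\sum u_iu_i^T$. In each round draw an odd number $Q$ of samples $g\sim\mathcal N(0,\Gamma^{-1})$. For each find a difference of vertices $u$ with $g\cdot u=\|g\|_\P$. If one of them has $u^T\Gamma^{-1}u>6d$, replace $\Gamma$ by $(1-\frac1{2d})\Gamma+\frac1{2d}uu^T$ and start a new round. Otherwise stop, and let $\omega$ be the median of the $Q$ values $\|g\|_\P$.

The matrix $\Gamma$ is always an average of matrices $uu^T$ with $u\in\K$. This gives $b^T\Gamma b\le\|b\|_\P^2$. In the chosen basis $\det\Gamma$ starts at $d^{-d}$, and is at most $4^d$ by Hadamard's inequality. Each update multiplies it by at least $4(1-\frac1{2d})^d\ge2$. So there are at most $d\log_2(4d)$ updates.

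In a given round let $F(g)$ be the maximum of $g\cdot u$ over differences of vertices with $u^T\Gamma^{-1}u\le6d$. The Gaussian maximal inequality gives $\Ex F\le\sqrt{24d\log V}$ and Cauchy--Schwarz gives $\Ex F\le\sqrt6\,d$. Hence $P(F>20\sqrt{d\lambda})\le1/4$. By Hoeffding's inequality the following holds except with probability $2e^{-Q/8}$: fewer than half the samples have $F>20\sqrt{d\lambda}$, and fewer than half have $\|g\|_\P$ below its lower quartile. Take $Q=O(\log(2d/\delta))$ and a union bound over the rounds. In the last round $F(g)=\|g\|_\P$ on all samples. So $\omega\le20\sqrt{d\lambda}$ and $P(\|g\|_\P\le\omega)\ge1/4$.

The last inequality forces $g\cdot u$ to have standard deviation at most $4\omega$ for every $u\in\K$. So $\|g\|_\P$ is a $4\omega$-Lipschitz function of a standard Gaussian, and is at most $\omega$ with probability at least $1/4$. Gaussian concentration gives the moment bound.
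\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Assume the preprocessing succeeds.

\emph{Antagonistic costs.} The regret is the sum of the terms $b_n\cdot x_n-m(B_n)+m(B_{n-1})$. On an unperturbed turn this term equals $\rho_n-\rho_{n-1}$. On every turn we have
\[
0\le\rho_n-\rho_{n-1}=B_n\cdot\big(x(B_{n-1})-x(B_n)\big)\le b_n\cdot\big(x(B_{n-1})-x(B_n)\big)\le1.
\]
So the unperturbed turns contribute at most the value of $\rho$ after the last of them, which is at most $\sqrt{\omega N}+1$.

Since $\rho$ is nondecreasing, the perturbed turns with a given $\nu$ form an interval $n_0<n\le n_1$. Put $\theta=\sqrt{\nu/\omega}$. For every $g$ we have $b_n\cdot x(B_n+\theta g)\le m(B_n+\theta g)-m(B_{n-1}+\theta g)$. Telescoping gives
\[
\sum_{n_0<n\le n_1}b_n\cdot x(B_n+\theta g)\le m(B_{n_1})-m(B_{n_0})+\theta\|g\|_\P.
\]
For $g\sim\mathcal N(0,\Gamma^{-1})$, the laws of $B_{n-1}+\theta g$ and $B_n+\theta g$ are within total variation $(b_n^T\Gamma b_n)^{1/2}/(2\theta)\le1/(2\theta)$. So with each $x_n$ replaced by its mean over $g_n$, the interval contributes at most $\theta\,\Ex\|g\|_\P+\nu/(2\theta)\le C\sqrt{\omega\nu}$ for every cost sequence. Sum over $\nu$ and use $\omega\le20\sqrt{d\lambda}$.

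\emph{I.i.d costs.} Let $Z_n=\|B_n-na\|_\P$. The norm $\|\cdot\|_\P$ is a maximum over at most $V^2$ points of $\K$. It is also at most twice the maximum over a $\frac12$-net of $\K$ in its own norm, which needs at most $5^d$ points. Hoeffding's inequality and a union bound give $(\Ex Z_n^4)^{1/4}\le C\sqrt{\lambda n}$. Comparing the leader with $v^*$ gives $a\cdot(x(B_n)-v^*)\le Z_n/n$. Now write
\[
\rho_n=\sum_{i\le n}a\cdot(x(B_{i-1})-v^*)+\sum_{i\le n}(b_i-a)\cdot(x(B_{i-1})-v^*)+B_n\cdot(v^*-x(B_n)).
\]
The first sum lies between $0$ and $1+\sum_{i<n}Z_i/i$. The second is a martingale with increments bounded by $2$. The last term lies in $[0,Z_n]$. Hence $\Ex\rho_n^2\le C\lambda n$. By Markov's inequality, the event $E_n$ that turn $n+1$ is perturbed has probability at most $C\lambda/\omega$.

Let $Y_n=\sqrt{\nu/\omega}\,\|g_{n+1}\|_\P$, with $\nu$ as on turn $n+1$. It is independent of $E_n$ and has $(\Ex Y_n^4)^{1/4}\le C\sqrt{\omega n}$. The gap $a\cdot(x_{n+1}-v^*)$ is at most $(Z_n+\mathbf 1_{E_n}Y_n)/n$. Since $x_{n+1}$ is a vertex, the gap is either zero or at least $\DD$. Therefore
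\[
a\cdot(x_{n+1}-v^*)\le\psi_n(2Z_n)+\mathbf 1_{E_n}\psi_n(2Y_n)\qquad\text{where}\qquad\psi_n(z)=\frac zn\,\mathbf 1\{z\ge n\DD\}.
\]
Any nonnegative variables with $(\Ex X_n^4)^{1/4}\le\alpha\sqrt n$ satisfy
\[
\sum_{n\ge1}\Ex\,\psi_n(X_n)\le\int_0^\infty\min\Big\{\frac{\alpha}{\sqrt z},\frac{\alpha^4}{z^2\DD^3}\Big\}\,dz=\frac{3\alpha^2}{\DD}.
\]
So the pseudo-regret is at most $1+C\lambda/\DD+(C\lambda/\omega)(C\omega/\DD)$. Since $\DD\le1$ this is $O(\lambda/\DD)$.
\end{proof}

\section{Examples}

Table 1 compares the three general-purpose algorithms under the intrinsic bound. The columns for Gradient Descent and Hedge are from Table 2 of \cite{AL}. Algorithms tailored to one polytope can do better.

\begin{table}[h]
\centering\def\arraystretch{1.3}
\begin{tabular}{l|cc|cc|cc}
&\multicolumn{2}{c|}{Gradient Descent}&\multicolumn{2}{c|}{Hedge}&\multicolumn{2}{c}{Algorithm 1}\\
Polytope&Antagonistic&i.i.d&Antagonistic&i.i.d&Antagonistic&i.i.d\\\hline
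Simplex&$\sqrt d$&$d$&$\sqrt{\log d}$&$\log d$&$(d\log d)^{1/4}$&$\log d$\\
Cube&$\sqrt d$&$d$&$\sqrt d$&$d$&$\sqrt d$&$d$\\
Birkhoff, $d=n^2$&$n$&$n^2$&$\sqrt{n\log n}$&$n\log n$&$(n^3\log n)^{1/4}$&$n\log n$\\
Permutahedron&$\sqrt d$&$d$&$\sqrt{d\log d}$&$d\log d$&$\sqrt d$&$d$
\end{tabular}
\caption{Order of the coefficient of $\sqrt N$ in the regret bound, and of $1/\DD$ in the pseudo-regret bound.}
\end{table}

\subsection{Discussion}

On the polytopes of Theorem \ref{main}, Hedge has regret $O(d^{\beta/2}\sqrt N)$ and Algorithm 1 has $O(d^{(1+\beta)/4}\sqrt N)$. No polynomial-time method improves the second exponent by more than $\Ep$. This covers Gradient Descent with any efficiently computable preconditioner, and Follow-the-Regularised-Leader with any regulariser that can be found and minimised efficiently.

The hard polytopes are artificial. They use public random tables, and the degree of the optimiser's running time grows with $J$. It would be interesting to find a natural combinatorial family with the same behaviour.

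Our polytopes are also described by an algorithm, and we have no polynomial bound on their number of facets. So Theorem \ref{main} does not apply to methods that may take time polynomial in the number of facets, such as the Barrier algorithm of \cite{AL}. Whether such a method can match Hedge on every polytope, up to logarithmic factors, is open.

\begin{thebibliography}{99}
\bibitem{AL} D. Anderson and D. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739, 2020.
\bibitem{AHR} I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{Ber} E. Berlekamp. Factoring polynomials over large finite fields. \emph{Math. Comp.}, 1970.
\bibitem{Blum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
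\bibitem{FlipFlop} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 2014.
\bibitem{DLN} L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.
\bibitem{DFM} M. Dyer, Z. F\"uredi and C. McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 1992.
\bibitem{Fan} Z. Fan, A. Maiti, K. Jamieson, L. Ratliff and G. Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099, 2025.
\bibitem{FLLK} G. Farina, C.-W. Lee, H. Luo and C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. \emph{ICML}, 2022.
\bibitem{GSJ} K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.
\bibitem{GGM} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. \emph{J. ACM}, 1986.
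\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.
\bibitem{HHSY} N. Haghtalab, Y. Han, A. Shetty and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{HK} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{Kh} L. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 1996.
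\bibitem{MG} J. Mourtada and S. Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. \emph{JMLR}, 2019.
\bibitem{PV} F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. \emph{FOCS}, 2005.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{Shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 1990.
\bibitem{SKS} V. Syrgkanis, A. Krishnamurthy and R. Schapire. Efficient algorithms for adversarial contextual learning. \emph{ICML}, 2016.
\bibitem{TW} E. Takimoto and M. Warmuth. Path kernels and multiplicative updates. \emph{JMLR}, 2003.
\bibitem{Wu} C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
\end{thebibliography}

\section*{Appendix A: Probability on the Cube}

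\begin{proof}[Proof of Lemma \ref{halfspace}]
By reflecting coordinates we can assume $w\ge0$. Obtain $x'$ from $x$ by raising negative coordinates to $0$, and coordinates above $1-1/m$ to $1$. Then $w\cdot x'\ge w\cdot x$ and $\|x'\|^2\le\|x\|^2+2$. Let $\mu$ be the product law on $\{\pm1\}^m$ with mean $x'$, and let $S=w\cdot(z-x')$.

We claim $\mu(S\ge0)\ge1/(2m^2)$. This is clear if $S=0$ almost surely. Otherwise let $i$ maximise $w(i)$ among the coordinates with $x'(i)<1$, so that $w(i)>0$. Almost surely $S\le mw(i)$. Conditioning on $z(i)$ and using Jensen's inequality,
\[
\Ex_\mu|S|\ge w(i)\,\Ex_\mu|z(i)-x'(i)|=w(i)\big(1-x'(i)^2\big)\ge w(i)/m.
\]
Since $S$ has mean zero, its positive part has mean at least $w(i)/(2m)$. The claim follows.

The density of $\mu$ against the uniform law is $\prod_i(1+x'(i)z(i))$. Its second moment is $\prod_i(1+x'(i)^2)\le e^{\|x'\|^2}$. By Cauchy--Schwarz the uniform measure of $\{S\ge0\}$ is at least $e^{-\|x'\|^2}/(4m^4)$.
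\end{proof}

\begin{proof}[Proof of Lemma \ref{mask}]
The vector $x$ is a fixed point of $[-1,1]^{m\times A}$. Write $Y=\max_{z\in H}x\cdot\phi(z)=Y_0+Y_1$, where
\[
Y_0=\sum_i\sum_{a\ne\tau(i)}x(i,a)\xi(i,a),\qquad Y_1=\max_{z\in H}\sum_ix(i,\tau(i))\,\xi(i,\tau(i))\,z(i).
\]
Given $\tau$ these are independent, and $\Ex[e^{Y_0}\mid\tau]\le e^{\|x\|^2/2}$. Let $\theta=A/4\ge1$ and $\psi(u)=\theta^{-1}\log\cosh(\theta u)$. Use Jensen's inequality, and bound the maximum over $H$ by the sum, to get
\[
\Ex[e^{Y_1}\mid\tau]\le\Ex[e^{\theta Y_1}\mid\tau]^{1/\theta}\le|H|^{1/\theta}\prod_ie^{\psi(x(i,\tau(i)))}.
\]
Here $|H|^{1/\theta}\le e^4$. For $|u|\le1$ we have $0\le\psi(u)\le\min\{1,\theta u^2/2\}$, and so $e^{\psi(u)}\le1+\theta u^2$. The $\tau(i)$ are independent and uniform. Hence the product has mean at most
\[
\prod_i\Big(1+\frac\theta A\sum_ax(i,a)^2\Big)\le e^{\|x\|^2/4}.
\]
Altogether $\log\Ex e^Y\le4+\frac34\|x\|^2$. One more use of Jensen's inequality gives
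\[
\|x\|^2=\Ex[x\cdot\phi(z_\phi)\mid E]\le\log\Ex[e^Y\mid E]\le q+4+\tfrac34\|x\|^2.\qedhere
\]
\end{proof}

\section*{Appendix B: Codes and Keys}

\begin{proof}[Proof of Lemma \ref{code}]
Over finite fields of characteristic two one can find irreducible polynomials \cite{Shoup} and roots of polynomials \cite{Ber} in deterministic polynomial time. Fix an irreducible $R\in\FF[Y]$ of degree $\kappa$. View a message as a polynomial $f$ of degree less than $\kappa$, and let $f_l=f^{h^l}\bmod R$. The entry of $\Enc(f)$ at position $i\in\FF$ is $(f_0(i),\dots,f_{s-1}(i))$.

Since $|S|<h^s$, linear algebra gives a nonzero polynomial $Q$ over $\FF$ in $s$ variables, of degree less than $h$ in each, that vanishes on $S$. Suppose more than $K$ entries of $\Enc(f)$ lie in $S$. Then $Q(f_0(Y),\dots,f_{s-1}(Y))$ has more than $K$ roots and degree less than $hs\kappa=K$. So it is zero. Reducing modulo $R$ shows that $f$ is a root, in the field $\FF[Y]/(R)$, of
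\[
Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{s-1}}).
\]
Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero and has degree less than $h^s$. Find its roots and check each one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{keys}]
Follow the path of dyadic intervals from the root to $\{t\}$. The state $\sigma_t$ consists of the keys of the left siblings along this path. For $0\le l\le\log_2M$ define a hybrid distribution as follows. The key at depth $l$ on the path, and the keys of the siblings at depths $1,\dots,l$, are independent and uniform. Deeper keys on the path and their siblings are computed by the generator.

The first hybrid gives $(t,\sigma_t,y_t)$. Neighbouring hybrids differ by replacing one output of the generator with a uniform string, so the first and last are indistinguishable. In the last, $y_t$ is uniform and independent of $(t,\sigma_t)$. Applying the same hybrids in reverse to $(t,\sigma_t)$ alone leads to $(t,\sigma_t,y)$.
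\end{proof}

\end{document}
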